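# Minimax Rates for Risk-Sensitive Policy Selection with Repeated Human Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Risk-sensitive reinforcement learning with human feedback (RLHF) can estimate the reward of a trajectory by comparing it repeatedly with a fixed reference. This paper determines how many repetitions are needed when no reward model is assumed. The learner chooses between two policies from $K\ge3$ episodes of each and at most $n$ comparisons per episode. The link function is known, with derivative bounded above and below by positive constants. For Conditional Value-at-Risk (CVaR) at any level $\alpha\le1/2$, the minimax suboptimality is, up to link-dependent constants,**

$$\min\left\{1,\ \frac{\ln(e/\alpha)}{\sqrt{n\min\{n,\ln K\}}}+\frac1{\sqrt{\alpha K}}\right\}.$$

**With unlimited episodes, $\Theta(\ln(e/\alpha)/\epsilon)$ repetitions are therefore necessary and sufficient for small accuracy $\epsilon$. We also obtain matching bounds for every spectral risk measure other than the mean, with constants that depend on its separation from the mean. The entropy of the risk spectrum then plays the role of $\ln(1/\alpha)$. A single estimator, which does not depend on the risk measure, attains all these rates.**

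***Index Terms*—reinforcement learning, risk-sensitive, human feedback, minimax rate, moment matching**

## I. Introduction

Reinforcement learning with human feedback (RLHF) replaces numerical rewards by comparisons of trajectories [1]. When rare failures matter, a natural objective is the Conditional Value-at-Risk (CVaR), the average return over the worst $\alpha$-fraction of episodes [2]. CVaR depends on the distribution of returns, so the learner must separate the randomness of the environment from that of the human's answers.

Ni and Lai [3], building on [4], do this by repetition. Their interface compares a queried trajectory with a fixed reference $n=\tilde\Theta(1/(\beta^2\epsilon^2\alpha^2))$ times, where $\epsilon$ is the accuracy and $\beta$ bounds the slope of the link function from below. It then generalizes to other trajectories through a reward class of small Eluder dimension. Their second algorithm asks only once per episode and relies on the reward class entirely. In environments with rich observations, a trustworthy reward class may not be available, and trajectories do not recur. This raises a question: *without a reward model, how often must the same comparison be repeated, and how does the answer depend on the attitude to risk?*

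In this work, we answer the question up to constant factors. We treat the choice between two policies, under a known link with derivative bounded above and below. With $K$ episodes per policy, the data determine the return distribution at resolution $1/R$, where

$$R:=\sqrt{n\min\{n,\ln K\}}.$$

For $\alpha\le1/2$, this costs $\min\{1,\ln(e/\alpha)/R\}$ in CVaR, in addition to the usual sampling error. For a spectral risk measure other than the mean, which is a mixture of CVaRs, the cost is the corresponding mixture of these terms. The upper bound is attained by a convex program. The main difficulty is the lower bound, which needs moment-matched distributions that are separated at many tail levels at once.

**Related Work:** The risk-sensitive RLHF guarantees in [3], [5]–[7] assume a structured reward. Aiyer and Shao [8] show that $\Theta(\log(1/\epsilon))$ repetitions per context are necessary and sufficient to rank by *mean* utility under the logistic link. Our lower bound shows that every other spectral risk measure needs exponentially more repetitions against a fixed reference.

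The closest statistical results concern binomial mixtures. Tian et al. [9] and Vinayak et al. [10] establish the rate $1/R$ in Wasserstein-1 distance, for $n$ up to roughly $K^{2/9}$. For CVaR this gives $1/(\alpha R)$, and for unbounded risk spectra it gives no linear bound. Plugging in empirical win frequencies gives $\sqrt{\ln(e/\alpha)/n}$. Neither bound is sharp in general. Nested simulation [11], [12] and infinite-armed bandits [13] study related functionals under regularity conditions on the latent density, which we do not impose. The term $1/\sqrt{\alpha K}$ is standard [14].

Our estimator combines weighted Chebyshev moment matching [15] with a localization in the spirit of [16]. Lower bounds by duality between moment matching and polynomial approximation go back to [17], [18]. Chebyshev extrapolation is used for an extreme-value functional in [19]. The tail-localized bound in Lemma III.1 and the multiscale construction in Lemmas IV.1 and IV.2 are what produce the sharp dependence on the risk measure.

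The remainder of this paper is organized as follows. Section II describes the model. Section III gives the estimator and its guarantee. Section IV proves the matching lower bound and derives the required number of repetitions. Section V concludes.

## II. Preliminaries

### A. Episodic Markov Decision Processes (MDPs)

We consider an episodic MDP with horizon $H\ge2$, an arbitrary state space, and unknown deterministic rewards $r_h^\star:\mathcal S\times\mathcal A\to[0,1]$. The return of a trajectory $\tau$ is $r^\star(\tau)=\sum_hr_h^\star(s_h,a_h)$. We assume nothing else about $r^\star$.

### B. CVaR and Spectral Risk Measures

For a bounded random variable $X$ with quantile function $Q$, let $\mathrm{CVaR}_\alpha(X)=\alpha^{-1}\int_0^\alpha Q(u)\,du$. A probability measure $\lambda$ on $(0,1]$ defines the spectral risk measure [20]

$$\mathrm{SR}_\lambda(X)=\int\mathrm{CVaR}_\alpha(X)\,d\lambda(\alpha)=\int_0^1\phi(u)Q(u)\,du,$$

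where $\phi(u)=\int_{[u,1]}\alpha^{-1}d\lambda(\alpha)$ is its spectrum. We write $\mathrm{SR}_\lambda(\pi)$ for the risk measure of the return of policy $\pi$.

The function $\Phi(u)=\int\min\{1,u/\alpha\}\,d\lambda(\alpha)$ is concave and nondecreasing, with $\Phi(0)=0$. If $X\in[x_0,x_1]$ has distribution function $F$ and $G$ is nondecreasing and Lipschitz, then

$$\mathrm{SR}_\lambda(G(X))=G(x_1)-\int_{x_0}^{x_1}\Phi(F(x))\,G'(x)\,dx.\tag{1}$$

With $L(\alpha):=\ln(e/\alpha)$, our rates are expressed through

$$h_\lambda(x):=\int\min\Big\{1,\frac{L(\alpha)}x\Big\}d\lambda(\alpha),\qquad s_\lambda(K):=\max_{1/K\le u\le1}\frac{\Phi(u)}{\sqrt{Ku}}.$$

For $\mathrm{CVaR}_\alpha$ these equal $\min\{1,L(\alpha)/x\}$ and $\min\{1,1/\sqrt{\alpha K}\}$.

**Definition II.1** (Risk aversion). For $\eta>0$, the measure $\lambda$ is *$\eta$-averse* if $\lambda((0,1-\eta])\ge\eta$.

Every spectral risk measure except the mean is $\eta$-averse for some $\eta$. For $\mathrm{CVaR}_\alpha$ with $\alpha\le1/2$, we may take $\eta=1/2$.

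### C. Repeated Human Feedback

A comparison of $\tau$ with $\tau'$ returns $+1$ with probability $\sigma(r^\star(\tau)-r^\star(\tau'))$ and $-1$ otherwise. Answers are conditionally independent.

**Assumption II.2** (Link function). The link $\sigma$ is known. On $[-H,H]$ it satisfies $\sigma(x)+\sigma(-x)=1$ and $0<\beta\le\sigma'(x)\le\bar\beta$.

The bound $\bar\beta$ is used only in Section IV. We extend $\sigma^{-1}$ by constants to a nondecreasing $1/\beta$-Lipschitz function on $[0,1]$.

**Definition II.3** (Minimax suboptimality). A learner receives two policies $\pi_1,\pi_2$ and a reference trajectory $\tau_0$. It may execute each policy at most $K\ge3$ times and compare each episode with $\tau_0$ at most $n\ge1$ times, all adaptively. It outputs $\hat\pi\in\{\pi_1,\pi_2\}$. Define

$$\mathcal E_\lambda(K,n):=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\Big[\max_a\mathrm{SR}_\lambda(\pi_a)-\mathrm{SR}_\lambda(\hat\pi)\Big].$$

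Below, $W_q$ denotes the Wasserstein distance, which on the line is the $L^q$ distance between quantile functions. In Section III, $C$ denotes an absolute constant.

## III. Risk-Sensitive Policy Selection with Repeated Comparisons

Fix a policy. Episode $k$ beats the reference with probability $P_k=\sigma(r^\star(\tau_k)-r^\star(\tau_0))$, and the $P_k$ are i.i.d. with some law $\nu$. Our preference-to-distribution (P2D) interface estimates this law directly.

Let $T_j$ be the Chebyshev polynomials. For $j\le n$, let $\hat T_j$ be the unique symmetric multi-affine function of $n$ variables with $\hat T_j(y,\dots,y)=T_j(y)$. For an integer $m\ge1$, put

$$c_j(\nu)=\int T_j(2p-1)\,d\nu(p),\qquad\|x\|_*^2=\sum_{j=1}^m\frac{x_j^2}{j^2}.$$

---

**Algorithm 1** P2D

**Given:** a policy $\pi$ and budgets $K,n$.

**Initialization:** $m\leftarrow\lceil R/16\rceil$ and $w\leftarrow\sqrt{(\ln K)/n}$.

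1. For $k=1,\dots,K$, execute $\pi$ and compare the episode with $\tau_0$ $n$ times. Record the answers $Y_k\in\{\pm1\}^n$ and the win frequency $\bar o_k$.
2. Set $\hat c_j\leftarrow K^{-1}\sum_k\hat T_j(Y_k)$ for $j\le m$.
3. Let $\hat\nu$ minimize $\|c(\nu')-\hat c\|_*$ over all $\nu'=K^{-1}\sum_k\nu^{(k)}$, where $\nu^{(k)}$ is a probability measure on $[0,1]\cap[\bar o_k-w,\bar o_k+w]$.
4. Return $\hat\nu$. For any $\lambda$, set $\widehat{\mathrm{SR}}_\lambda\leftarrow\mathrm{SR}_\lambda(\sigma^{-1}(P))$ with $P\sim\hat\nu$.

---

Step 3 is convex and does not involve $\lambda$. Its objective controls moderate tail levels, and its support constraint controls extreme ones. To measure errors in the tail, define

$$d_\alpha(\nu,\nu'):=\frac1\alpha\int_0^\alpha|Q_\nu(u)-Q_{\nu'}(u)|\,du.$$

**Lemma III.1.** *For all laws $\nu,\nu'$ on $[0,1]$, all $m\ge1$ and all $\alpha\in(0,1]$,*

$$d_\alpha(\nu,\nu')\le C\,\frac{L(\alpha)}m+\frac{\|c(\nu)-c(\nu')\|_*}{\alpha}.$$

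*Proof.* Let $k=\lceil L(\alpha)\rceil$ and $u=(2k+2)/m$. Let $Z$ have density proportional to $\big(\sin(x/u)/(x/u)\big)^{2k+2}$. Its characteristic function vanishes outside $[-m,m]$. Moreover,

$$\mathbb E|Z/u|^{2k}\le\frac{\int x^{-2}\sin^2x\,dx}{2(\sin1)^{2k+2}},$$

so $\|Z\|_{2k}\le2u$.

Write $P\sim\nu$ as $(1+\cos\Theta)/2$, with $\Theta$ independent of $Z$. Let $\tilde\nu$ be the law of $(1+\cos(\Theta+Z))/2$, and define $\tilde\nu'$ in the same way. Hölder's inequality gives

$$d_\alpha(\nu,\tilde\nu)\le\alpha^{-1/(2k)}W_{2k}(\nu,\tilde\nu)\le CL(\alpha)/m,$$

and likewise for $\nu'$.

If $f$ is 1-Lipschitz, then $f((1+\cos\vartheta)/2)=\sum_{j\ge0}f_j\cos j\vartheta$ with $\sum_jj^2f_j^2\le1$, by Parseval's identity for the derivative. Since $Z$ is symmetric,

$$\int f\,d(\tilde\nu-\tilde\nu')=\sum_{j=1}^mf_j\,\mathbb E[\cos jZ]\,\big(c_j(\nu)-c_j(\nu')\big)\le\|c(\nu)-c(\nu')\|_*.$$

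This bounds $W_1(\tilde\nu,\tilde\nu')$. The claim follows from $d_\alpha\le W_1/\alpha$ and the triangle inequality. ∎

**Lemma III.2.** *Let $Y\in\{\pm1\}^n$ have i.i.d. entries with mean $y$. For $1\le j\le n$,*

$$\mathbb E\,\hat T_j(Y)=T_j(y),\qquad\mathrm{Var}\,\hat T_j(Y)\le\frac{8j^2}n\,e^{8j^2/n}.$$

*Proof.* The case $|y|=1$ is trivial. Let $e_i$ denote the elementary symmetric polynomials. By uniqueness of $\hat T_j$,

$$\hat T_j(Y)=\sum_{i\ge0}\frac{T_j^{(i)}(y)}{i!}\binom ni^{-1}e_i(Y_1-y,\dots,Y_n-y).$$

The terms are orthogonal, and $\mathbb Ee_i^2=\binom ni(1-y^2)^i$.

For $\zeta=\cos(a+\mathrm ib)$ we have $|T_j(\zeta)|\le e^{j|b|}$ and

$$|\zeta-y|^2=(\cos a-y\cosh b)^2+(1-y^2)\sinh^2b\ge(1-y^2)b^2.$$

Thus $|T_j|\le e^i$ on the circle of radius $(i/j)\sqrt{1-y^2}$ about $y$. Cauchy's estimate gives $(1-y^2)^{i/2}|T_j^{(i)}(y)|/i!\le(ej/i)^i$. Using $\binom ni\ge(n/i)^i$, the variance is at most

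$$\sum_{i\ge1}\Big(\frac{e^2j^2}{ni}\Big)^i\le e^{8j^2/n}-1\le\frac{8j^2}n\,e^{8j^2/n}.\qquad∎$$

**Theorem III.3.** *Suppose Assumption II.2 holds. For every MDP, policy, $K\ge3$, $n\ge1$ and $\lambda$, Algorithm 1 satisfies*

$$\mathbb E\big|\widehat{\mathrm{SR}}_\lambda+r^\star(\tau_0)-\mathrm{SR}_\lambda(\pi)\big|\le\frac C\beta\big(h_\lambda(R)+s_\lambda(K)\big).$$

*Selecting the policy with the larger estimate bounds $\mathcal E_\lambda(K,n)$ by twice this quantity.*

*Proof.* Let $\nu_K$ be the empirical law of $P_1,\dots,P_K$. Let $F_K$ and $F$ be the distribution functions of $\nu_K$ and $\nu$.

*Sampling error.* By (1), replacing $\nu$ with $\nu_K$ changes the risk by at most $\beta^{-1}\int_0^1|\Phi(F_K(p))-\Phi(F(p))|\,dp$. Fix $p$ and put $u=F(p)$.

If $u\ge1/K$, concavity gives $|\Phi(v)-\Phi(u)|\le\Phi(u)|v-u|/u$ for all $v$. The integrand then has mean at most $\Phi(u)/\sqrt{Ku}$. If $u<1/K$, Jensen's inequality bounds its mean by $2\Phi(1/K)$. The expected sampling error is therefore at most $2s_\lambda(K)/\beta$.

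*Feedback error.* Replacing $\nu_K$ with $\hat\nu$ changes the risk by at most $\beta^{-1}\int d_\alpha(\hat\nu,\nu_K)\,d\lambda(\alpha)$, and $d_\alpha\le1$ always.

By Hoeffding's inequality, $\max_k|\bar o_k-P_k|\le w$ except with probability $2/K$. The exceptional event is negligible, because $s_\lambda(K)\ge K^{-1/2}$. Outside it, $\nu_K$ is feasible in Step 3, so

$$W_\infty(\hat\nu,\nu_K)\le2w,\qquad\|c(\hat\nu)-c(\nu_K)\|_*\le2V,\quad\text{where }V:=\|\hat c-c(\nu_K)\|_*.$$

If $n>K^{3/2}$, then $d_\alpha\le2w\le CK^{-1/2}$ and we are done. Assume $n\le K^{3/2}$.

For $\alpha<K^{-1/16}$, we have $d_\alpha\le2w\le2(\ln K)/R\le32L(\alpha)/R$. For $\alpha\ge K^{-1/16}$, Lemma III.1 gives $d_\alpha\le CL(\alpha)/R+2K^{1/16}V$. Hence

$$\int d_\alpha\,d\lambda\le Ch_\lambda(R)+2K^{1/16}V.$$

We have $m\le n$ and $8m^2/n\le16+(\ln K)/16$. Lemma III.2, applied conditionally on the $P_k$, gives $\mathbb EV^2\le8m(nK)^{-1}e^{8m^2/n}$. Therefore

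$$R^2K^{1/8}\,\mathbb EV^2\le C\,\frac{R^3}n\,K^{-13/16}\le C\sqrt n\,(\ln K)^{3/2}K^{-13/16}\le C.$$

So $K^{1/16}\,\mathbb EV\le C/R\le Ch_\lambda(R)$. ∎

**Proposition III.4.** *Under Assumption II.2, consider $N$ candidate policies and $\delta\in(0,1)$. Using $\mathcal O(K\ln(2N/\delta))$ episodes per policy and $n$ comparisons per episode, one can select a policy with suboptimality at most $C\beta^{-1}(h_\lambda(R)+s_\lambda(K))$ with probability at least $1-\delta$.*

*Proof.* By Markov's inequality, one run is within four times the bound of Theorem III.3 with probability at least $3/4$. Take the median of $\mathcal O(\ln(2N/\delta))$ runs for each policy and apply a union bound. ∎

## IV. Lower Bounds for Spectral Risk Measures

Repeating a comparison $n$ times reveals only the first $n$ moments of $\nu$. We therefore look for moment-matched laws whose $\alpha$-quantiles differ by order $L(\alpha)/m$, for many $\alpha$ simultaneously. We group the tail levels into geometric scales of $\ln(1/\alpha)$ and open one gap for each scale.

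Fix $\ell\ge12$ and an integer $m\ge\ell$. Let $\ell_j=16^j\ell$, and let $J$ be the first index with $\ell_J\ge m$, so that $\ell_J<16m$. For $0\le j\le J$, define

$$u_j=\frac18\min\Big\{\frac{\ell_j^2}m,\sqrt{\frac{\ell_j}m}\Big\},\qquad b_j=-u_j,\qquad\varrho_j=\frac{\ell_j}{32m},\qquad t_j=10^{-6}\varrho_j,$$

and put $b_{-1}=\pi/2$. Summing geometric series, one checks that

$$\varrho_j\le u_j\le\tfrac12,\qquad u_{j+1}\ge4u_j,\qquad\sum_{j=0}^J\frac{\ell_j}{u_j}\le8m\sum_{j=0}^J\Big(\frac1{\ell_j}+\sqrt{\frac{\ell_j}m}\Big)\le44m.\tag{2}$$

The $j$th gap is $[b_j-t_j,b_j)$. It lies in $[-1,0]$, and to the right of $b_{j+1}$ when $j<J$.

**Lemma IV.1.** *There are signed measures $\xi_j$ on $[b_j,b_{j-1}]$, $0\le j\le J$, whose total variation norms satisfy $\sum_je^{3\ell_j/2}\|\xi_j\|\le1$, such that*

$$\sum_je^{-2\ell_j}f(b_j-t_j)=\sum_j\int f\,d\xi_j$$

*whenever $f(\vartheta)=p(\sin\vartheta)$ for a real polynomial $p$ of degree at most $m$.*

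*Proof.* Suppose $|f|\le e^{3\ell_j/2}$ on $[b_j,b_{j-1}]$ for every $j$. By the Hahn–Banach and Riesz theorems on the disjoint union of these intervals, it suffices to show that the left side is at most 1 in absolute value.

First, $|p|\le e^{3\ell_J/2}$ on $[0,1]$. Chebyshev's extremal inequality then gives $|p|\le T_m(3)e^{3\ell_J/2}\le e^{4\ell_J}$ on $[-1,1]$. Next, for $i<J$ and $|x|\le u_{i+1}$, we have $\ln|f(x)|\le\frac32\ell_{i+1}=24\ell_i$. Consequently, for each $j$ and every real $x$,

$$\ln|f(x)|\le24\ell_j+\sum_{i=j+1}^J24\ell_i\,\mathbf 1\{|x|>u_i\}.\tag{3}$$

The function $f(z)e^{\mathrm imz}$ is bounded and analytic in the upper half-plane. Hence $\ln|f(z)|$ is at most $m|\mathrm{Im}\,z|$ plus the Poisson integral of (3). The same holds in the lower half-plane, by symmetry.

Let $|z-b_j|\le\varrho_j$ and $i>j$. Then $|\mathrm{Re}\,z|\le u_i/2$, so the Poisson mass of $\{|x|>u_i\}$ is at most $2\varrho_j/u_i$. By (2),

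$$\ln|f(z)|\le m\varrho_j+24\ell_j+48\cdot44\,m\varrho_j\le100\,\ell_j.$$

Now slit this disc along $[b_j,b_j+\varrho_j]$, on which $\ln|f|\le\frac32\ell_j$. The map $z\mapsto\sqrt{(b_j-z)/\varrho_j}$ sends the slit disc to a half-disc. It shows that the circle has harmonic measure $\frac4\pi\arctan\sqrt{t_j/\varrho_j}<0.002$ as seen from $b_j-t_j$. The maximum principle, in the form of the two-constants theorem [21], gives

$$\ln|f(b_j-t_j)|\le\tfrac32\ell_j+0.002\cdot100\,\ell_j\le\tfrac74\ell_j.$$

The left side is thus at most $\sum_je^{-\ell_j/4}\le1$. ∎

**Lemma IV.2.** *Let $g$ satisfy $1\le g'\le\Gamma$ on $[-1,1]$, and let $\lambda$ be $\eta$-averse. For every $m\ge1$, there are random variables $X_0,X_1\in[-1,1]$ with the same first $m$ moments such that*

$$\big|\mathrm{SR}_\lambda(g(X_1))-\mathrm{SR}_\lambda(g(X_0))\big|\ge c\,h_\lambda(m),$$

*where $c>0$ depends only on $\Gamma$ and $\eta$.*

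*Proof.* Let $\ell^*\ge12$ be a large constant, chosen at the end, with $e^{-\ell^*}\le\eta$. We may assume $m\ge4\ell^*$, since matching more moments changes only $c$. Take $\ell\in\{\ell^*,4\ell^*\}$.

We construct laws of an angle $\Theta\in[-\pi/2,\pi/2]$ and set $X=\sin\Theta$. The function $G=g\circ\sin$ satisfies $0\le G'\le\Gamma$, and $G'\ge1/2$ on every gap.

*Step 1: two pairs of laws.* Let $\xi=\sum_j\xi_j=\xi^+-\xi^-$ be given by Lemma IV.1. Define the positive measures

$$\Delta_0=\sum_je^{-2\ell_j}\delta_{b_j-t_j}+\xi^-,\qquad\Delta_1=\xi^+,$$

with distribution functions $F_0$ and $F_1$. They give the same first $m$ moments to $\sin\vartheta$. They also have the same mass $M\le e^{-3\ell/2}\le\eta$.

We complete them to probability measures by adding a common measure of mass $1-M$, in two ways:

- In pair A, it has atoms $e^{-\ell_j}$ at $b_j$ for $1\le j\le J$, and its remaining mass at $b_0$. Let $\kappa$ be its distribution function.
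- In pair B, it is a single atom at $-\pi/2$.

For each pair, subtract $\mathrm{CVaR}_\alpha(G(\Theta))$ under law 0 from its value under law 1. Let $D_\ell(\alpha)$ be the result for A minus the result for B. By (1),

$$D_\ell(\alpha)=\frac1\alpha\int\big[\psi_\vartheta(F_0(\vartheta))-\psi_\vartheta(F_1(\vartheta))\big]G'(\vartheta)\,d\vartheta,\tag{4}$$

where

$$\psi_\vartheta(v)=\min\{\alpha,\kappa(\vartheta)+v\}-\min\{\alpha,1-M+v\}.$$

Since $\kappa\le1-M$, each $\psi_\vartheta$ is nondecreasing and 1-Lipschitz. Subtracting pair B will cancel the effect of levels $\alpha$ near 1.

*Step 2: the loss at each level is small.* Let $j$ be the largest index in $\{1,\dots,J\}$ with $\alpha\le e^{-\ell_j}$, and let $j=0$ if there is none. For $\vartheta\ge b_j$, the function $\psi_\vartheta$ vanishes on $[0,\infty)$. For $\vartheta<b_j$, the bracket in (4) is at least $-F_1(\vartheta)$.

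If $j=J$, then $F_1=0$ to the left of $b_j$. If $j<J$, then $\alpha>e^{-\ell_{j+1}}$ and

$$\int_{-\pi/2}^{b_j}F_1\le\sum_{i>j}u_i\|\xi_i\|\le\frac{\ell_{j+1}^2}m\,e^{-3\ell_{j+1}/2}.$$

As $\ell_{j+1}\ge16\ell$, the negative part of the integrand in (4) contributes at most $\Gamma e^{-7\ell}/m$ in either case.

*Step 3: the gain on the $j$th gap.* Suppose $\alpha\le1-\eta$, so that the second minimum in $\psi_\vartheta$ equals $\alpha$. On the $j$th gap, $F_0\ge e^{-2\ell_j}$. Also $\kappa+F_1\le3e^{-16\ell_j}$ there, and $\kappa+F_1=0$ if $j=J$.

Therefore, if $\alpha\ge e^{-8\ell_j}$ or $j=J$, the bracket on this gap is at least $\frac12\min\{\alpha,e^{-2\ell_j}\}$. The gap then contributes at least

$$\frac{t_j}4\min\Big\{1,\frac{e^{-2\ell_j}}\alpha\Big\}.\tag{5}$$

*Step 4: covering all levels.* Put $x=\ln(1/\alpha)$. If $x\le8\ell^*$, use $\ell=\ell^*$. Then $j=0$, and (5) is at least an absolute constant times $e^{-2\ell^*}L(\alpha)/m$.

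If $x>8\ell^*$, then one of the two choices of $\ell$ has an index $i\ge0$ with $2\cdot16^i\ell\le x\le8\cdot16^i\ell$. For that choice, $j=\min\{i,J\}$ and (5) equals $t_j/4$. This is at least an absolute constant times $\min\{1,L(\alpha)/m\}$.

Hence, for an absolute $c_1>0$ and all $\alpha\in(0,1]$,

$$D_{\ell^*}(\alpha)+D_{4\ell^*}(\alpha)\ge c_1e^{-2\ell^*}\min\Big\{1,\frac{L(\alpha)}m\Big\}\mathbf 1\{\alpha\le1-\eta\}-\frac{2\Gamma e^{-7\ell^*}}m.$$

Integrate against $\lambda$. The minimum is nonincreasing in $\alpha$, the measure $\lambda$ is $\eta$-averse, and $h_\lambda(m)\ge1/m$. So the integral is at least

$$\big(c_1\eta e^{-2\ell^*}-2\Gamma e^{-7\ell^*}\big)h_\lambda(m).$$

Choose $\ell^*$ so that the coefficient is positive. The integral is a signed sum of the risk differences of four moment-matched pairs. One of them accounts for at least a quarter of it. ∎

**Theorem IV.3.** *Suppose Assumption II.2 holds and $\lambda$ is $\eta$-averse. There is $c=c(\beta,\bar\beta,\eta)>0$ such that, for all $K\ge3$ and $n\ge1$,*

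$$c\,\big(h_\lambda(R)+s_\lambda(K)\big)\le\mathcal E_\lambda(K,n)\le\frac C\beta\big(h_\lambda(R)+s_\lambda(K)\big).$$

*The lower bound holds even for finite MDPs with known transitions of rank at most three.*

*Proof.* The upper bound is Theorem III.3.

*Step 1: reduction to testing.* The initial state has three actions. Action 0 generates $\tau_0$, with return $1/2$. Action $a\in\{1,2\}$, played by $\pi_a$, leads to a uniformly random state in a set $\mathcal S_a$ of size $S$. That state determines the only nonzero reward, and the process is then absorbed.

Let $\mu_0,\mu_1$ be laws on $[0,1]$ whose risk values differ by $\gamma$. Assign them to $\mathcal S_1,\mathcal S_2$ in a uniformly random order, and draw the reward of each state once, independently.

As $S\to\infty$, with probability tending to one no state is sampled twice. The risk values of the policies also converge to those of the assigned laws. In the limit, the learner faces independent returns and must identify the order. If the two transcript laws are within total variation $1/2$, then $\mathcal E_\lambda(K,n)\ge\gamma/4$.

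*Step 2: the sampling term.* Let the return be 0 with probability $\sin^2\vartheta$ and 1 otherwise. Its risk value is $1-\Phi(\sin^2\vartheta)$.

Fix $u\in[1/K,1]$, and divide $[0,\arcsin\sqrt u]$ into $\lceil8\sqrt{Ku}\rceil$ equal steps. Across some step, the risk changes by at least $\Phi(u)/(9\sqrt{Ku})$. The two corresponding laws have Hellinger affinity at least $\cos(\pi/(16\sqrt K))$. Even if all $2K$ returns are revealed, the total variation is at most $(2\pi^2/256)^{1/2}<1/2$. Thus $\mathcal E_\lambda(K,n)\ge s_\lambda(K)/36$.

*Step 3: the feedback term.* Put

$$m=\min\{n,\lceil\ln K\rceil\},\qquad\varrho=\sqrt{m/n},\qquad\omega=\varrho\min\{\beta,1/10\}.$$

Describe an episode with return $r$ by $z=2\sigma(r-\frac12)-1$. If $z=\omega x$ with $|x|\le1$, then $r\in[0,1]$ and $r=\frac12+\frac\omega{2\bar\beta}g(x)$, where $1\le g'\le\bar\beta/\beta$. Lemma IV.2 provides two laws of $z$ on $[-\omega,\omega]$ with $m$ matching moments and risk difference $\gamma\ge c\,\varrho\,h_\lambda(m)$.

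To bound the total variation, draw all $2K$ returns in advance and change their laws one at a time. Condition on all returns but one, whose coordinate is $z$. Relative to $z=0$, the transcript has likelihood ratio $\Lambda(z)$. This is a product of at most $n$ factors, one for each comparison involving that episode. An answer $o$ contributes the factor $1+oz$.

If $m=n$, then $\Lambda$ is a polynomial of degree at most $m$, and the change of law has no effect.

Suppose instead that $m=\lceil\ln K\rceil$. For complex $|z|\le1$, each factor satisfies

$$\mathbb E_0\big[\,|\text{factor}|^2\mid\text{past}\,\big]\le1+2|z|^2.\tag{6}$$

Iterating gives $\mathbb E_0|\Lambda(z)|^2\le e^{2n|z|^2}$. By Cauchy's formula on $|z|=\varrho$, the Taylor coefficients of $\Lambda$ obey $\mathbb E_0|\Lambda_k|\le\varrho^{-k}e^m$. The first $m$ moments cancel, so one change costs at most

$$e^m\sum_{k>m}(\omega/\varrho)^k\le e^{-m}/9$$

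in total variation. All $2K$ changes cost at most $2/9$. In both cases, $\mathcal E_\lambda(K,n)\ge c\,\varrho\,h_\lambda(m)$.

*Step 4: combining the terms.* We have $\sqrt{mn}\le\sqrt2R$. If $L(\alpha)\le m$ or $m=n$, it follows that

$$\min\{1,L(\alpha)/R\}\le\sqrt2\,\varrho\min\{1,L(\alpha)/m\}.$$

All remaining levels satisfy $\alpha<e/K$, and their $\lambda$-mass is at most $e\,\Phi(1/K)\le e\,s_\lambda(K)$. Hence $h_\lambda(R)\le\sqrt2\,\varrho\,h_\lambda(m)+e\,s_\lambda(K)$, and Steps 2 and 3 complete the proof. ∎

In two natural cases, a freer choice of opponents does not improve the rate.

**Proposition IV.4.** *Allow the learner to compare episodes with each other as well as with $\tau_0$, using each episode at most $n$ times. Theorem IV.3 remains valid if $\sigma(x)=\frac12+\beta x$ on $[-H,H]$. It also remains valid if $\sigma$ is logistic and $n\ge\ln K$.*

*Proof.* Only the factors in Step 3 change. Let $z'$ be the opponent's coordinate, so $|z'|\le1/10$. At $z=0$, the answer $o$ has probability $(1-oz')/2$ under both links.

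For the linear link, the factor is $1+oz/(1-oz')$. It is affine in $z$, with second absolute moment $1+|z|^2/(1-z'^2)$.

For the logistic link, the factor is $(1+oz)/(1-zz')$. It is analytic on $|z|\le1$, with second absolute moment $1+|z|^2(1-z'^2)/|1-zz'|^2$. The condition $n\ge\ln K$ ensures $m=\lceil\ln K\rceil$, so the polynomial case is not needed.

Thus (6) holds for both links. ∎

We now read off the required number of repetitions in the fixed-reference model. Let $\mathrm{Ent}(\phi)=\int_0^1\phi\ln\phi$.

**Corollary IV.5.** *Suppose Assumption II.2 holds. The constants below depend only on $\beta,\bar\beta$ and, in part 2, on $\eta$.*

1. *Consider $\mathrm{CVaR}_\alpha$ with $\alpha\le1/2$. For $\epsilon\le\epsilon_0$ and $K\ge C_0/(\alpha\epsilon^2)$, the least $n$ achieving suboptimality $\epsilon$ is*
$$\Theta\Big(\max\Big\{\frac{\ln(e/\alpha)}\epsilon,\ \frac{\ln^2(e/\alpha)}{\epsilon^2\ln K}\Big\}\Big).$$
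2. *For $\eta$-averse $\lambda$, the error floor $\lim_{K\to\infty}\mathcal E_\lambda(K,n)$ is $\Theta(h_\lambda(n))$. It is $\mathcal O(1/n)$ if and only if $\mathrm{Ent}(\phi)<\infty$. In that case it is $\Theta((1+\mathrm{Ent}(\phi))/n)$ for all sufficiently large $n$, with a threshold depending on $\lambda$.*

*Proof.* For part 1, Theorem IV.3 shows that $R$ of order $L(\alpha)/\epsilon$ is necessary and sufficient. Solve for $n$.

For part 2, note that $s_\lambda(K)\le\max\{\Phi(K^{-1/2}),K^{-1/4}\}\to0$. By monotone convergence,

$$n\,h_\lambda(n)\uparrow I:=\int L(\alpha)\,d\lambda(\alpha)=\int_0^1\phi(u)\ln\frac1u\,du\ge1.$$

Since $\phi(u)\le1/u$, we have $\mathrm{Ent}(\phi)\le I$. Gibbs' inequality against the density $1/(2\sqrt u)$ gives $I\le2\,\mathrm{Ent}(\phi)+2\ln2$. ∎

**Example IV.6.** For the power spectrum $\phi(u)=\theta u^{\theta-1}$ with $0<\theta\le1/2$, the measure $\lambda$ is $\frac13$-averse. Under $\lambda$, the variable $\ln(1/\alpha)$ is zero with probability $\theta$ and otherwise exponential with rate $\theta$. The error floor is therefore $\Theta(\min\{1,1/(\theta n)\})$, although the risk measure is not Lipschitz in $W_1$.

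**Remark IV.7.** For $\alpha\le1/2$, one comparison per episode against a fixed reference leaves a constant error, however many episodes are collected. Some restriction on the reward is thus indispensable for the single-comparison protocols of [3], [5]. If $K\ge C_0/(\alpha\epsilon^2)$ is polynomial in $1/(\alpha\epsilon)$, part 1 gives

$$n=\Theta\Big(\frac{\ln^2(e/\alpha)}{\epsilon^2\ln(1/(\alpha\epsilon))}\Big).$$

For policy selection at polynomial cost, the factor $\epsilon^{-2}$ in the repetition count of [3] is therefore necessary up to a logarithm. The factor $\alpha^{-2}$ can be replaced by logarithmic terms.

## V. Conclusion

We have characterized the minimax error of choosing between two policies from repeated comparisons with a fixed reference, without a reward model and under a known link with derivative bounded above and below. The characterization holds for all $K\ge3$ and $n\ge1$, and for every spectral risk measure other than the mean. Risk aversion raises the required number of repetitions through $\ln(1/\alpha)$ for CVaR, and asymptotically through the entropy of the spectrum in general.

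Our bounds are sharp up to constants depending on the link and on $\eta$, and we have not optimized those constants. They concern the largest number of comparisons per episode, not the total number of labels. They also cover finite sets of candidate policies, not exploration over all policies of an MDP.
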